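# Resilient State Estimation Without Subset Search for Analytic Systems Controllable to a Nondegenerate Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a nonlinear plant is to be estimated from $p$ sensors, up to $q$ of which are attacked. General methods search over $\binom pq$ sensor subsets. This paper removes the search for analytic control-affine plants in which each sensor observes a subsystem and the inputs connect the operating region to an equilibrium with invertible Jacobian. Under the usual $2q$-redundant observability, the search is replaced by one matrix inversion. The order of the matrix is $\binom{q+m}{m}$ times a polynomial in the state and input dimensions, where $m$ is the largest geometric multiplicity at the equilibrium. In particular, $m=1$ if the linearization is controllable from a single input. The state is then recovered, with error proportional to the observer error, by a number of nonlinear minimizations that does not depend on the sensors. Under a further global condition, satisfied for example by a globally attractive equilibrium, one minimization suffices, attack identification needs none, and redundant observability is equivalent to that of the linearization. No coordinate decomposition is required.

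## I. Introduction

A networked controller must keep a correct state estimate when some of its sensors report false data. If at most $q$ of $p$ sensors are compromised, the standard requirement is that the system remain observable after any $2q$ sensors are removed [1], [2]. This makes the state unique, but does not say how to find it. The direct method tries every set of $p-q$ sensors.

For linear systems, the eigenvalues tell when this search can be avoided. This paper shows that they also do so for nonlinear systems that can be steered to an equilibrium, even when the state is far from it.

### A. Related Work

For linear systems, Mao, Mitra, Sundaram, and Tabuada [3] prove that the general reconstruction problem is NP-hard. They give a polynomial algorithm under redundant observability when every eigenvalue has geometric multiplicity one. Their method, like that of [4], decomposes the state and votes on each part.

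For nonlinear systems, the general methods [2], [5], [6] use a combinatorial number of inspections or observers. The method of [7] prunes the search for differentially flat systems.

The closest work is that of Kim, Lee, Sandberg, and Johansson [8]. They observe that attack identification requires redundancy but not observability. They inspect local sensor groups $P_j$, which reduces the count to $\sum_j\binom{|P_j|}{q}$. The groups can be constructed when all sensors decompose in a common coordinate system, and conditions for such a decomposition are left open. The count is still at least $\binom{2q+1}{q}$, because a nontrivial group has at least $2q+1$ members.

We adopt the setting of [2], [8] and borrow several other ideas. Our decoder develops the error-locator idea of Welch and Berlekamp [9]. It solves a subspace recovery problem, of a kind studied under different hypotheses in [10], [11]. The choice of test inputs uses arguments of Krener [12] and Sontag [13]. Comparing two states through the orbit of a paired system goes back to Sussmann [14].

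### B. Contribution

We assume that the plant is analytic, that each sensor has its own subsystem and observer, and that the operating region lies in the orbit of an equilibrium with invertible Jacobian. Let $m$ be the largest geometric multiplicity of that Jacobian.

1. Under $2q$-redundant observability, the state is recovered by short simulations of the subsystems, one matrix inversion, and $\nu$ nonlinear minimizations (Theorem 3). The matrix has polynomial order for fixed $m$. The number $\nu$ depends only on the plant and the operating region.
2. If the subsystems have no *ghost pairs*, a global ambiguity defined below, the attack is identified with no minimization (Theorem 2). This needs only $2q$-redundancy of the linearization, without observability.
3. If the plant has no ghost pairs, then $\nu=1$. In that case, $2q$-redundant observability on the whole region is equivalent to that of the linearization (Theorem 3).

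Ghost pairs are absent when the equilibrium is globally attractive. For a plant with complete vector fields and a single orbit, finitely many equilibria already give $\nu=1$ (Proposition 2). Section IV gives systems that satisfy all the assumptions and admit no nontrivial decomposition in the sense of [8].

The method rests on one observation. Let every sensor simulate its subsystem, from its own estimate, under the same fictitious input. The input sensitivities computed by honest sensors obey exact linear relations. Controllability carries the eigenstructure at the equilibrium to these relations at every state.

### C. Organization

Section II states the problem and assumptions. Section III derives the linear relations, solves them, and applies the solution to identification and estimation. Section IV presents an example, and Section V concludes.

## II. Problem Formulation and Preliminaries

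### A. Notation

Let $[p]=\{1,\dots,p\}$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the semidefinite order is $\succeq$, and $D\phi$ is the Jacobian of $\phi$. For maps or matrices $\Phi_i$, their stack over $i\in I$ is $\Phi_I$, and $\Phi=\Phi_{[p]}$. The partial trace of a matrix $Y$ on $\mathbb R^N\otimes\mathbb R^d$ is

$$\operatorname{tr}_2Y=\sum_{l=1}^d(\mathrm{Id}\otimes e_l)^\top Y(\mathrm{Id}\otimes e_l).$$

It preserves $\succeq$ and does not depend on the orthonormal basis $\{e_l\}$.

### B. Problem Formulation

Consider

$$\dot x=f(x)+\sum_{k=1}^r g_k(x)u_k,\qquad y_i=h_i(x)+a_i+v_i,\quad i\in[p],\tag{1}$$

where $f,g_k,h_i$ are real analytic on $\mathbb R^n$, $a_i$ is the attack, and $v_i$ is bounded noise. The state stays in a known compact set $\mathcal X$ with nonempty interior.

**Attack model:** The unknown set $I_0=\{i:a_i\equiv0\}$ of honest sensors has at least $p-q$ elements, where $1\le q<p/2$. The other signals $a_i$ are arbitrary. The attacker may know the state and every parameter of the estimator.

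**Problem 1.** Compute an estimate of $x(t)$ whose error bound does not depend on the attack. □

### C. Preliminaries

Put $X_0=f$ and $X_k=f+g_k$ for $k\in[r]$.

**Assumption 1.** For each $i\in[p]$, there are an analytic surjective submersion $\Phi_i:\mathbb R^n\to\mathbb R^{n_i}$ and analytic vector fields $X_k^i$ on $\mathbb R^{n_i}$ such that

$$D\Phi_i(x)X_k(x)=X_k^i(\Phi_i(x)),\qquad k=0,\dots,r.\tag{2}$$

An observer driven by $(u,y_i)$ returns $\hat z_i(t)$, and a known $\delta(t)>0$ satisfies

$$\|\hat z_i(t)-\Phi_i(x(t))\|\le\delta(t),\qquad i\in I_0.\tag{3}$$

□

For analytic plants, the uniformly observable decomposition and high-gain observers of [2], [8] satisfy this assumption.

We fix a time and omit $t$. We also project $\hat z_i$ onto a closed ball $\mathcal Z_i\supset\Phi_i(\mathcal X)$, which preserves (3). The plant itself is called subsystem $0$, with $\Phi_0(x)=x$ and $\mathcal Z_0=\mathcal X$.

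A *word* is a vector $\tau=(\tau_1,\dots,\tau_L)$ of real durations. Its flow $\varphi_\tau$ follows $X_0$ for time $\tau_1$, then $X_1$ for time $\tau_2$, and so on, cycling through $X_0,\dots,X_r$. Since durations may be zero or negative, compositions and inverses of such flows are again flows of words. The flow $\varphi^i_\tau$ of subsystem $i$ is defined in the same way. By (2),

$$\Phi_i\circ\varphi_\tau=\varphi^i_\tau\circ\Phi_i\tag{4}$$

wherever the left side is defined.

The *orbit* of a point is the set of its images under all words. The *Lie rank* at a point is the dimension spanned there by the fields and their iterated brackets. We use the analytic orbit theorem [15], [16]: each orbit is a connected immersed submanifold whose tangent space at every point is this span. In particular, the Lie rank is constant along an orbit.

**Assumption 2.** There is a point $x_\star$ such that $f(x_\star)=0$, the matrix $A=Df(x_\star)$ is invertible, and the orbit $\mathcal O$ of $x_\star$ contains $\mathcal X$. □

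The orbit condition holds if each state in $\mathcal X$ can be reached from $x_\star$ or steered to it. Stability is not required, and a constant input may be absorbed into $f$. Since $\mathcal X$ has interior, $\mathcal O$ is open and the Lie rank on it is $n$.

Let $m$ be the largest dimension of a complex eigenspace of $A$. If the linearization is controllable, the Hautus test gives $m\le r$.

Let $C_i=D\Phi_i(x_\star)$ and $A_i=DX_0^i(\Phi_i(x_\star))$. Differentiating (2) gives $C_iA=A_iC_i$. Hence $\ker C_i$ is $A$-invariant, and $A_i$ is invertible because $C_i$ is onto.

For $x\in\mathcal O$, differentiate (4) for a word taking $x$ to $x_\star$. This gives invertible matrices $J,J_i$ with

$$D\Phi_i(x)=J_i^{-1}C_iJ,\qquad i\in[p].\tag{5}$$

**Definition 1** (cf. [2], [8]). The linearization is *$2q$-redundant* if $\ker C_I=\ker C$ whenever $|I|=p-2q$. It is *$2q$-redundant observable* if these kernels are zero. The system is *$2q$-redundant observable on $\mathcal X$* if every such $\Phi_I$ is an injective immersion on $\mathcal X$. □

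## III. Main Results

As in [8], we separate identification from estimation.

**Problem 2.** Find $p-q$ sensors whose errors $\|\hat z_i-\Phi_i(x)\|$ satisfy a bound that does not depend on the attack. □

The scheme has three steps. Each sensor converts its estimate into a sensitivity matrix. These matrices are combined by one inversion. The result assigns a residual to every sensor and to every candidate state.

### A. Linear Relations from Controllability

Put $L=(n+1)(r+1)$. Choose $T>0$ so small that, for $i=0,\dots,p$, all words in $(-T,T)^L$ are defined on a neighborhood of $\mathcal Z_i$. The *sensitivity* of subsystem $i$ along $\tau$ is

$$S_i(z,\tau)=\big(D\varphi^i_\tau(z)\big)^{-1}\,\partial_\tau\varphi^i_\tau(z).$$

Fix $2n+1$ words in $(0,T)^L$, common to all subsystems, and define

$$B_i(z)=\big[S_i(z,\tau^1),\dots,S_i(z,\tau^{2n+1})\big]\in\mathbb R^{n_i\times N},\qquad N=(2n+1)L.$$

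These words are only simulated. They are never applied to the plant.

**Definition 2.** A pair $(x,z)\in\mathcal O\times\mathbb R^{n_i}$ is a *ghost pair* of subsystem $i$ if $z\ne\Phi_i(x)$ and the paired fields $(X_k,X_k^i)$ have Lie rank $n$ at $(x,z)$. □

This rank is always at least $n$. Equality means that every linear relation among the brackets at $x$ also holds at the wrong state $z$. Words take ghost pairs to ghost pairs wherever they are defined, by (4) and the orbit theorem.

**Lemma 1.** Under Assumptions 1 and 2, almost every choice of $\tau^1,\dots,\tau^{2n+1}$ has the following properties for $i=0,\dots,p$.

1. For all $x\in\mathcal X$,
$$B_i(\Phi_i(x))=D\Phi_i(x)B_0(x),\qquad \operatorname{rank}B_0(x)=n.\tag{6}$$
2. Let $Q_0(x)$ be the orthogonal projector onto $\ker B_0(x)$. For each compact $\mathcal K\subset\mathcal X\times\mathcal Z_i$ containing no ghost pair, there is $s>0$ such that
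$$\|B_i(z)Q_0(x)\|_F\ge s\|z-\Phi_i(x)\|,\qquad (x,z)\in\mathcal K.\tag{7}$$

□

Thus the rows computed from correct estimates lie in one $n$-dimensional subspace of $\mathbb R^N$. Apart from ghost pairs, a wrong estimate produces a row outside it.

*Proof:* We first prove a general rank statement. Consider $r+1$ analytic fields on $\mathbb R^{n'}$ with $n'\le2n$, and an open set on which all words in $(-T,T)^L$ are defined. For $k\le n+1$, let $\Omega$ be its open subset where the Lie rank is at least $k$. We claim that, for almost every choice of $2n+1$ words, the combined sensitivity has rank at least $k$ at every point of $\Omega$.

*Step 1: one point* (cf. [12]). Fix $y\in\Omega$. We show by induction on $j\le k$ that $\partial_\tau\varphi_\tau(y)$ has rank at least $j$ for some $\tau\in(-T,T)^{j(r+1)}$. The case $j=0$ is trivial.

Suppose that it holds for $j<k$. By analyticity, $\tau$ can be taken arbitrarily small. Varying $j$ suitable durations then traces a $j$-dimensional submanifold of $\Omega$. If all the fields were tangent to it, their brackets would be too, and the Lie rank would be at most $j$. So some field is not tangent at one of its points. Appending $r+1$ zero durations to the corresponding word adds the value of that field as a column. The rank becomes at least $j+1$.

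*Step 2: all points* (cf. [13]). Let $\Delta(y,\tau)$ be the sum of the squares of the $k\times k$ minors of $\partial_\tau\varphi_\tau(y)$. It is analytic, and $\Delta(y,\cdot)\not\equiv0$ by Step 1.

Suppose that $\Delta(y,\tau^l)=0$ for all $l\le2n+1$. For each $l$, some derivative $\partial_\tau^{\alpha_l}\Delta$ vanishes at $(y,\tau^l)$ and has nonzero $\tau$-gradient there. For fixed multi-indices $\alpha_l$, these conditions define a submanifold of dimension

$$n'+(2n+1)(L-1)<(2n+1)L$$

in the space of $(y,\tau^1,\dots,\tau^{2n+1})$. Its projection to the words has measure zero. There are countably many choices of multi-indices, so the claim follows.

*Step 3: proof of (6).* Differentiating (4) in $x$ and in $\tau$ gives $S_i(\Phi_i(x),\tau)=D\Phi_i(x)S_0(x,\tau)$. The claim, applied to the plant with $k=n$, gives the rank.

*Step 4: proof of (7).* Apply the claim to the paired fields with $k=n+1$. Their combined sensitivity is $B_0(x)$ stacked on $B_i(z)$. Since $B_0(x)$ has rank $n$,

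$$B_i(z)Q_0(x)\ne0\quad\text{if }(x,z)\in\mathcal K,\ z\ne\Phi_i(x).\tag{8}$$

Next consider the variational fields $\big(X_k(x),\,DX_k^i(\Phi_i(x))v\big)$. A word takes any $(x,v)$ with $x\in\mathcal X$ and $v\neq0$ to some $(x_\star,v')$ with $v'\ne0$. There the brackets project onto $\mathbb R^n$, and the field with index $0$ equals $(0,A_iv')\neq0$. So the Lie rank is at least $n+1$.

The combined sensitivity of these fields is $B_0(x)$ stacked on the directional derivative $DB_i(\Phi_i(x))[v]$. To see this, differentiate $D\varphi^i_\tau\,S_i=\partial_\tau\varphi_\tau^i$ in the direction $v$ and use Step 3. The claim therefore gives

$$DB_i(\Phi_i(x))[v]\,Q_0(x)\ne0,\qquad x\in\mathcal X,\ v\ne0.\tag{9}$$

If (7) fails, there is a convergent sequence $(x_j,z_j)\to(x,z)$ in $\mathcal K$ along which

$$\|B_i(z_j)Q_0(x_j)\|_F\big/\|z_j-\Phi_i(x_j)\|\to0.$$

The projector $Q_0$ is continuous, since $B_0$ has constant rank. If $z\ne\Phi_i(x)$, the limit contradicts (8). Otherwise, pass to a subsequence on which the directions of $z_j-\Phi_i(x_j)$ converge. Since $B_i(\Phi_i(x_j))Q_0(x_j)=0$, Taylor's formula contradicts (9). ∎

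From now on, the words are fixed as in Lemma 1. Only properties (6) and (7) and smoothness of the $B_i$ will be used.

### B. Decoding by One Matrix Inversion

The task is now to recover the subspace spanned by the honest rows, when $q$ of the matrices are arbitrary. Voting on eigenspaces is not available, because $J$ in (5) depends on the unknown state. We attach a matrix weight to each sensor instead.

**Definition 3.** Symmetric $b\times b$ matrices $0\preceq G_i\preceq\mathrm{Id}$, $i\in[p]$, are *threshold weights with margin* $\mu>0$ if the sum of any $q$ of them is singular and the sum of any $q+1$ is at least $\mu\,\mathrm{Id}$. □

**Proposition 1.** Threshold weights exist with $b=q+1$. They also exist with $b=O(q^3\log p)$ and $\mu=1/(324(q+1)^2)$. □

*Proof:* For the first assertion, let $G_i$ be the orthogonal projector onto $(1,i,\dots,i^q)^\top$. Any $q+1$ of these vectors are independent.

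For the second, put

$$k=\lceil72(q+1)(q+3)\ln p\rceil,\qquad b=qk+1,\qquad M=(q+1)k.$$

Let $\Gamma_i$ be independent standard Gaussian $k\times b$ matrices. By [17, Theorem II.13], all singular values of a stack of $q+1$ of them lie within $\sqrt b+t$ of $\sqrt M$, except with probability at most $2e^{-t^2/2}$.

Take $t=\sqrt M/(6(q+1))$. Then $\sqrt M-\sqrt b\ge(k-1)/(2\sqrt M)\ge2t$ and $2p^{q+1}e^{-t^2/2}\le2p^{-2}$. With probability at least $1-2p^{-2}$, every stack thus has its singular values in $[t,3\sqrt M]$. Set $G_i=\Gamma_i^\top\Gamma_i/(9M)$. Any $q$ of these have total rank at most $qk<b$, and the margin is $t^2/(9M)$. ∎

Fix threshold weights, and define the Kronecker sums

$$G_i^{(0)}=0,\qquad G_i^{(k)}=G_i^{(k-1)}\otimes\mathrm{Id}+\mathrm{Id}\otimes G_i\quad\text{on }(\mathbb R^b)^{\otimes k}.$$

The symmetric tensors form an invariant subspace of $G_i^{(m)}$, of dimension

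$$d=\binom{b+m-1}{m}.$$

Let $W_i$ be the restriction to that subspace, so that $0\preceq W_i\preceq m\,\mathrm{Id}$. For $m=1$, simply $W_i=G_i$.

**Lemma 2.** Let $F_1,\dots,F_p$ be real matrices whose rows span a nonzero space $U\subset\mathbb R^N$ of dimension at most $n$. Suppose that

1. every nonzero $v\in U$ satisfies $F_iv\ne0$ for at least $2q+1$ indices;
2. some operator $\mathsf A$ on $U$, whose complex eigenspaces have dimension at most $m$, preserves every $U\cap\ker F_i$.

Then, for every $I\subset[p]$ with $|I|\ge p-q$, the matrix

$$H_I=\sum_{i\in I}F_i^\top F_i\otimes W_i$$

is positive definite on $U\otimes\mathbb R^d$. □

The operator $\mathsf A$ does not appear in $H_I$. It only has to exist.

*Proof:* It suffices to prove the statement with $G_i^{(m)}$ in place of $W_i$. Complexify $U$. The kernel of each summand is invariant under $\mathsf A\otimes\mathrm{Id}$, and the kernel of $H_I$ is their intersection. If it is nonzero, it contains an eigenvector of $\mathsf A\otimes\mathrm{Id}$. We therefore need only prove positivity on $V\otimes(\mathbb C^b)^{\otimes m}$ for each eigenspace $V$ of $\mathsf A$.

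Let $\Lambda\ge\max_i\|F_i\|_F$. By condition 1 and compactness, there is $\sigma>0$ such that each unit vector $v$ in the complexified $U$ has $\|F_iv\|\ge\sigma$ for at least $2q+1$ indices. At least $q+1$ of them lie in $I$.

Let $M_i$ be the compression of $F_i^\top F_i$ to $V$. For $S\succeq0$ on $V$, put

$$\mathcal H_k(S)=S\otimes\mathrm{Id}+\sum_{i\in I}M_i\otimes G_i^{(k)}.$$

For $I'\subset I$ with $|I'|=q+1$, we have $\sum_{j\in I'}G_j\preceq(q+1)\mathrm{Id}$. Hence

$$\mathcal H_k(S)\succeq\frac1{q+1}\sum_{j\in I'}\mathcal H_{k-1}(S+M_j)\otimes G_j,$$

and Definition 3 gives

$$\lambda_{\min}\mathcal H_k(S)\ge\frac{\mu}{q+1}\min_{j\in I'}\lambda_{\min}\mathcal H_{k-1}(S+M_j).\tag{10}$$

Let $m'=\dim V\le m$. Starting from $\mathcal H_m(0)$, apply (10) $m'$ times, constructing linear functionals $c_1,\dots,c_{m'}$ on $V$ along the way. At step $l$, choose a unit $v\in V$ annihilated by $c_1,\dots,c_{l-1}$. Choose $I'$ so that $\|F_jv\|\ge\sigma$ for all $j\in I'$. Let $j_l$ attain the minimum in (10), and put

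$$c_l(w)=(F_{j_l}v)^*F_{j_l}w\big/\|F_{j_l}v\|.$$

Then $\|c_l\|\le\Lambda$, and $c_l$ is at distance at least $\sigma$ from the span of its predecessors. So $\sum_l c_l^*c_l$ has determinant at least $\sigma^{2m'}$ and largest eigenvalue at most $m\Lambda^2$. Moreover, $\sum_lM_{j_l}\succeq\sum_lc_l^*c_l$. It follows that

$$\lambda_{\min}\mathcal H_m(0)\ge\Big(\frac{\mu}{q+1}\Big)^{m'}\frac{\sigma^{2m'}}{(m\Lambda^2)^{m'-1}}\ge\theta_0:=\Lambda^2\Big(\frac{\mu\sigma^2}{m(q+1)\Lambda^2}\Big)^m>0.\tag{11}$$

∎

Let $\ell>0$ be a common Lipschitz constant of the $B_i$ on $\mathcal Z_i$, and let $\Lambda$ be a common bound on them, both in the Frobenius norm, for $i=0,\dots,p$. The decoder is

$$\boxed{\;R=\operatorname{tr}_2\bigg[\Big(\mathrm{Id}+\frac1\eta\sum_{i=1}^pB_i(\hat z_i)^\top B_i(\hat z_i)\otimes W_i\Big)^{-1}\bigg],\qquad\eta=2mp\,\ell^2\delta^2.\;}\tag{12}$$

The sum includes the attacked sensors. Let $Q(x)$ be the orthogonal projector onto $\ker\big(D\Phi(x)B_0(x)\big)$.

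**Theorem 1.** Suppose that Assumptions 1 and 2 hold and the linearization is $2q$-redundant. There is $\theta>0$ such that, for all $x\in\mathcal X$, all $\delta>0$, and all data satisfying (3),

$$\tfrac12Q(x)\preceq R\preceq2d\Big(Q(x)+\frac\eta\theta\,\mathrm{Id}\Big).\tag{13}$$

□

Up to fixed factors and a term of order $\delta^2$, the matrix $R$ is the projector that exact, attack-free data would give.

*Proof:* Put $F_i=B_i(\Phi_i(x))$, $\hat F_i=B_i(\hat z_i)$, $Q=Q(x)$, and $\Pi=\mathrm{Id}-Q$. By (5) and (6),

$$F_i=J_i^{-1}C_i\,JB_0(x).$$

The surjection $JB_0(x)$ identifies $U=\operatorname{im}\Pi$ with $\mathbb R^n/\ker C$. It identifies $U\cap\ker F_i$ with $\ker C_i/\ker C$.

Redundancy now gives condition 1 of Lemma 2. The operator induced by $A$ on $\mathbb R^n/\ker C$ gives condition 2. Its geometric multiplicities are at most $m$, because its left eigenvectors lift to left eigenvectors of $A$.

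The rank of $\Pi$ is independent of $x$, so $\Pi$ is continuous in $x$. Lemma 2 and compactness yield a single $\theta>0$ such that

$$H_I\succeq\theta\,\Pi\otimes\mathrm{Id},\qquad x\in\mathcal X,\ |I|\ge p-q.\tag{14}$$

For $i\in I_0$, we have $\|\hat F_i-F_i\|_F\le\ell\delta$, and therefore

$$\tfrac12F_i^\top F_i-\ell^2\delta^2\mathrm{Id}\preceq\hat F_i^\top\hat F_i\preceq2F_i^\top F_i+2\ell^2\delta^2\mathrm{Id}.\tag{15}$$

Write $P=\eta\,\mathrm{Id}+\sum_i\hat F_i^\top\hat F_i\otimes W_i$, so that $R=\eta\operatorname{tr}_2P^{-1}$.

*Upper bound.* The attacked terms of $P$ are positive semidefinite. Dropping them and using (14) and (15) gives $P\succeq\frac12(\eta\,\mathrm{Id}+\theta\Pi)\otimes\mathrm{Id}$. Inverting and taking the partial trace yields

$$R\preceq2d\Big(Q+\frac{\eta}{\eta+\theta}\Pi\Big).$$

*Lower bound.* At most $q$ sensors are attacked, so some unit $e\in\mathbb R^b$ has $G_ie=0$ for all $i\notin I_0$. For these indices, $W_ie^{\otimes m}=0$. With the isometry $E=\mathrm{Id}\otimes e^{\otimes m}$, inequality (15) gives

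$$E^\top PE\preceq\eta\,\mathrm{Id}+m\sum_{i\in I_0}\hat F_i^\top\hat F_i\preceq2\eta\,\mathrm{Id}+2mp\Lambda^2\Pi.$$

The Schur complement inequality $E^\top P^{-1}E\succeq(E^\top PE)^{-1}$ then shows that

$$R\succeq\eta E^\top P^{-1}E\succeq\eta(E^\top PE)^{-1}\succeq\tfrac12Q.$$

∎

### C. Attack Identification and Resilient State Estimation

Define the residuals and a constant by

$$\rho_i(z)=\operatorname{tr}\big(B_i(z)RB_i(z)^\top\big),\qquad\bar\rho=2d\,\ell^2\Big(1+\frac{2mp\Lambda^2}{\theta}\Big).$$

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and the linearization is $2q$-redundant. Suppose also that no subsystem $i\in[p]$ has a ghost pair in $\mathcal X\times\mathcal Z_i$, and let $s$ be a common constant in (7).

1. If $\rho_i(\hat z_i)>\bar\rho\delta^2$, then sensor $i$ is attacked. Otherwise,
$$\|\hat z_i-\Phi_i(x)\|\le c\,\delta,\qquad c=\sqrt{2\bar\rho}\,/s.\tag{16}$$
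2. The $p-q$ sensors with the smallest residuals all satisfy (16), and so solve Problem 2. □

Each sensor is thus judged by a single number. The rule in part 2 does not require knowledge of $s$ or $\theta$.

*Proof:* For $i\in I_0$, we have $F_iQ=0$, so $\|\hat F_iQ\|_F\le\ell\delta$. The upper bound in (13) gives

$$\rho_i(\hat z_i)\le2d\big(\ell^2\delta^2+\eta\Lambda^2/\theta\big)=\bar\rho\delta^2.$$

Since $Q\succeq Q_0$, the lower bound and (7) give, for every $i$,

$$\rho_i(z)\ge\tfrac12\|B_i(z)Q_0(x)\|_F^2\ge\tfrac12s^2\|z-\Phi_i(x)\|^2.\tag{17}$$

This proves part 1. Part 2 follows because at least $p-q$ residuals are at most $\bar\rho\delta^2$. ∎

For state estimation, ghost pairs need not be excluded. The following local statement is enough.

**Lemma 3.** Under Assumptions 1 and 2, for each $i=0,\dots,p$, some neighborhood of $(x_\star,\Phi_i(x_\star))$ contains no ghost pair. Moreover, $\mathcal X$ is a finite union of compact sets $\mathcal X_j$ such that the plant has no ghost pair in any $\mathcal X_j\times\mathcal X_j$. □

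*Proof:* Choose iterated brackets $P_1,\dots,P_n$ of the $X_k$ that are independent at $x_\star$. Let $P_l^i$ be the corresponding brackets of the $X_k^i$. Near $x_\star$, write $f(x)=\sum_l c_l(x)P_l(x)$, where $c_l(x_\star)=0$.

For fixed $x$, the field $Y_x=X_0^i-\sum_lc_l(x)P_l^i$ vanishes at $\Phi_i(x)$. For $x$ near $x_\star$, its Jacobian is uniformly close to the invertible matrix $A_i$ on a fixed small ball about $\Phi_i(x_\star)$. Hence $Y_x$ is injective on that ball. If $z\ne\Phi_i(x)$ lies in the ball, the span of the paired brackets contains $(0,Y_x(z))\ne0$. Their rank thus exceeds $n$.

For the second assertion, take any point of $\mathcal X$ to $x_\star$ by a word. Continuity and the first assertion give a closed ball $V$ about that point with no ghost pair in $V\times V$. Finitely many such balls cover $\mathcal X$. ∎

Let $\nu$ be the smallest number of sets in such a cover, and fix a cover of that size. It depends only on $f$, the $g_k$, and $\mathcal X$. Compute

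$$\hat x_j\in\operatorname*{arg\,min}_{x'\in\mathcal X_j}\rho_0(x'),\qquad j=1,\dots,\nu.\tag{18}$$

Let $\hat x$ be a candidate for which the $(q+1)$-th largest of the numbers $\|\hat z_i-\Phi_i(\hat x_j)\|$, $i\in[p]$, is smallest.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold.

1. If the system is $2q$-redundant observable on $\mathcal X$, then $\|\hat x-x\|\le c'\delta$, where $c'$ is independent of $x$, $\delta$, and the attack. Hence $\hat x$ solves Problem 1.
2. If $\nu=1$, the following are equivalent:
   - (a) The linearization is $2q$-redundant observable.
   - (b) The system is $2q$-redundant observable on $\mathcal X$.
   - (c) Some function of $(\hat z_1,\dots,\hat z_p,\delta)$ estimates $x$ to within a fixed multiple of $\delta$, for all $x\in\mathcal X$, all $\delta>0$, and all data satisfying (3). □

Condition (b) asks for global injectivity of $\binom p{2q}$ nonlinear maps. For $m=\nu=1$, it reduces to checking that each eigenvector $v$ of $A$ has $C_iv\ne0$ for at least $2q+1$ sensors.

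*Proof:* 1) By (5), the linearization is $2q$-redundant observable and $Q=Q_0$. Theorem 1 gives $\rho_0(x)\le\bar\rho\delta^2$. Choose $j$ with $x\in\mathcal X_j$. Then $\rho_0(\hat x_j)\le\rho_0(x)$. Applying (17) to subsystem $0$ on $\mathcal X_j\times\mathcal X_j$ gives $\|\hat x_j-x\|\le c_0\delta$, with $c_0$ uniform over the finitely many $j$.

Let $\ell'$ be a common Lipschitz constant of the $\Phi_i$ on $\mathcal X$. The candidate $\hat x_j$ fits every honest estimate to within $(1+\ell'c_0)\delta$. So $\hat x$ fits at least $p-q$ estimates equally well. These include a set $I$ of $p-2q$ honest ones, and

$$\|\Phi_i(\hat x)-\Phi_i(x)\|\le(2+\ell'c_0)\delta,\qquad i\in I.$$

An injective immersion on a compact set has a Lipschitz inverse on its image [2, Proposition 1]. Taking the largest such constant over the sets $I$ proves part 1.

2) Part 1 gives (b) ⇒ (c).

For (a) ⇒ (b), let $|I|=p-2q$. The map $\Phi_I$ is an immersion by (5). If $\Phi_I(x)=\Phi_I(x')$, then (6) gives

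$$\ker B_0(x)=\bigcap_{i\in I}\ker B_i(\Phi_i(x))=\ker B_0(x').$$

Thus $B_0(x')Q_0(x)=0$, and $x'=x$ by (7).

For (c) ⇒ (a), suppose that (a) fails. By (5), at an interior point $x$ of $\mathcal X$ there are a unit vector $v$ and a set $I$ of size $p-2q$ with $D\Phi_I(x)v=0$. Put $x'=x+\varepsilon v$, and split the remaining sensors into sets $I_1,I_2$ of size $q$. Let $\hat z_i=\Phi_i(x)$ on $I\cup I_1$ and $\hat z_i=\Phi_i(x')$ on $I_2$. These data are admissible for both states with $\delta=O(\varepsilon^2)$. Since the states are $\varepsilon$ apart, (c) fails. ∎

**Remark 1 (complexity).** Computing the $B_i(\hat z_i)$ takes $(2n+1)p$ simulations of subsystems with their variational equations. Computing $R$ and all sensor residuals then takes $O(pN^3d^3)$ real arithmetic operations. With the first weights of Proposition 1,

$$N=(2n+1)(n+1)(r+1),\qquad d=\binom{q+m}{m}.$$

This is the whole online cost of Theorem 2, and it is polynomial in $n,r,p,q$ for fixed $m$.

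Theorem 3 adds the $\nu$ minimizations (18). Each is a nonlinear problem over part of $\mathcal X$, as is each inspection in [8]. We claim no polynomial bound for them, and no general bound on $\nu$. □

**Remark 2 (noise amplification).** Suppose that $A$ is diagonalizable. At a given state, let $E_\lambda$ be the spectral projectors of $\mathsf A$. They preserve each $U\cap\ker F_i$, so some $\kappa$ satisfies $\|F_iE_\lambda v\|\le\kappa\|F_iv\|$ for all $i,\lambda,v$. By (11), on $U\otimes\mathbb R^d$,

$$n\kappa^2H_I\succeq\sum_\lambda(E_\lambda\otimes\mathrm{Id})^*H_I(E_\lambda\otimes\mathrm{Id})\succeq\frac{\theta_0}{n}\mathrm{Id}.$$

So $\theta=\theta_0/(n\kappa)^2$ is valid at that state. With the second weights of Proposition 1 and fixed $m$, the cost stays polynomial, and $c$ in (16) is polynomial in $p$, $n$, $\kappa$, $\Lambda/\sigma$, and $\ell/s$. The decoder therefore introduces no exponential dependence on $q$. The last three quantities measure the conditioning of the system and the words, and may be large. □

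### D. Classes of Systems Without Ghost Pairs

A vector field is *complete* if its solutions exist for all real times. Globally Lipschitz fields are complete.

**Proposition 2.** Suppose that Assumptions 1 and 2 hold.

1. If every solution of $\dot x=f(x)$ converges to $x_\star$, then no subsystem $i=0,\dots,p$ has a ghost pair.
2. If the fields $X_k^i$ are complete and $X_0^i$ has only one zero, then subsystem $i$ has no ghost pair.
3. If the fields $X_k$ are complete, $\mathcal O=\mathbb R^n$, and $f$ has finitely many zeros, then the plant has no ghost pair. In particular, $\nu=1$. □

*Proof:* 1) Since $\Phi_i$ is onto, every solution of $\dot z=X_0^i(z)$ converges to $\Phi_i(x_\star)$. The drift would carry a ghost pair into the neighborhood of Lemma 3.

2) A word carries a ghost pair to one of the form $(x_\star,z)$. There the paired drift is $(0,X_0^i(z))\ne0$, so the Lie rank exceeds $n$.

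3) We use the graph argument of [14]. Let $\mathcal M$ be the orbit of a ghost pair under the paired fields. It has dimension $n$. Both projections $\mathcal M\to\mathbb R^n$ are local diffeomorphisms, since the plant has Lie rank $n$ everywhere. They are onto, since the fields are complete and there is one orbit.

They are also covering maps. Fix $y$. Step 1 of the proof of Lemma 1 gives a word whose endpoint has rank $n$ with respect to the durations. Follow it by the inverse of that fixed word. The implicit function theorem gives words $\tau(y')$, smooth in $y'$ near $y$, with $\varphi_{\tau(y')}(y)=y'$. The maps

$$y'\mapsto\big(y',\varphi_{\tau(y')}(z)\big),\qquad (y,z)\in\mathcal M,$$

are disjoint local sections of the first projection. They exhaust its fibers because words are invertible. The same argument applies to the second projection.

Since $\mathbb R^n$ is simply connected, both projections are diffeomorphisms. So $\mathcal M$ is the graph of a nonidentity diffeomorphism that commutes with all words.

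Consider the group of all diffeomorphisms commuting with all words. An element that fixes a point fixes its whole orbit, so the group acts freely. It maps $x_\star$ to zeros of $f$, so it is finite. Being nontrivial, it contains an element of prime order without a fixed point. This contradicts Smith's theorem [18] that every homeomorphism of $\mathbb R^n$ of prime order has a fixed point. ∎

**Corollary 1.** Let (1) have a single input and satisfy Assumption 1. Suppose that it has a globally attractive equilibrium at which $A$ is invertible and the linearization is controllable and $2q$-redundant. Then Problem 2 is solved by $(2n+1)p$ subsystem simulations and $O(pn^6q^3)$ arithmetic operations. □

*Proof:* Controllability gives $m=1$ and Lie rank $n$ at $x_\star$. Thus $\mathcal O$ is open, and attractivity makes it all of $\mathbb R^n$. Apply Proposition 2, Theorem 2, and Remark 1. ∎

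**Remark 3 (linear systems).** The proofs use the fields $X_k$ only through (2) and Assumption 2, so they need not be physical. For a linear plant with linear sensors and any state matrix $A$, take $X_0(x)=(A-\lambda\,\mathrm{Id})x$ with $\lambda$ real and outside the spectrum. Use the $n$ constant coordinate fields as the $g_k$. Assumption 2 and Proposition 2.2 then apply. The case $m=1$ recovers the polynomial solvability proved in [3]. □

**Remark 4 (role of the hypotheses).** Without a bound on $m$, or without the orbit condition, the problem contains the decoding of an arbitrary real linear code of distance at least $2q+1$. Let $(c_{ij})$ be a generator matrix with $k$ columns. For the first case, take $\dot x=-x+u$ on $\mathbb R^k$ and $h_i=\sum_jc_{ij}x_j$.

For the second, delete zero rows and change basis so that all $c_{ik}\neq0$. Take

$$\dot x_j=(j+1)(u-1)x_j\quad(j=0,\dots,k),\qquad h_i=\sum_{j=1}^kc_{ij}\,x_0^{\,k-j}x_j,$$

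and add $2q+1$ sensors measuring $x_0$. Each output obeys its own scalar equation, and $m=1$ at the origin. The system is $2q$-redundant observable on compact subsets of $\{x_0>0\}$. Yet at $x_0=1$, the outputs $h_i$ form a codeword of the given code. □

## IV. Example

Let $x=(\xi,\zeta,\omega)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$, and consider

$$\begin{aligned}\dot\xi_j&=\alpha_j\xi_j+(1+\xi_j)u,\\ \dot\zeta_j&=\beta_j\zeta_j+(1+\zeta_j)u,\\ \dot\omega&=\gamma\omega+\Big(1+2\omega+\sum_j\xi_j\Big)u.\end{aligned}$$

The numbers $\alpha_j,\beta_j,\gamma$ are distinct and nonzero, may have either sign, and satisfy $\alpha_j+\beta_j=\gamma$. Choose sets $\mathcal S_1,\dots,\mathcal S_p\subset[k]$ such that each $j$ belongs to at least $2q+1$ of them and is missing from at least $2q+1$. Put

$$w_i=\omega-\sum_{j\in\mathcal S_i}\xi_j\zeta_j,\qquad h_i=w_i+\sum_{j\notin\mathcal S_i}\xi_j-\sum_{j\in\mathcal S_i}\zeta_j.$$

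Then $\dot w_i=\gamma w_i+(1+w_i+h_i)u$, so sensor $i$ has the subsystem

$$\Phi_i=\big((\xi_j)_{j\notin\mathcal S_i},\,(\zeta_j)_{j\in\mathcal S_i},\,w_i\big).$$

The Lie derivatives $h_i,L_fh_i,\dots,L_f^kh_i$ are linear coordinates on this subsystem, by the Vandermonde determinant. Also,

$$L_gL_f^lh_i=L_f^lh_i+\gamma^lh_i+\text{const}.$$

Each subsystem thus has the uniformly observable form of [8]. Any $p-2q$ sensors determine every $\xi_j$ and $\zeta_j$, and then $\omega$. So the system is $2q$-redundant observable.

**No nontrivial decomposition exists.** The construction in [8] needs coordinate blocks $\mathsf x^1,\dots,\mathsf x^l$ in which each $\Phi_i$ is, up to a diffeomorphism, a stack of functions of single blocks. The distribution $\sum_i\ker D\Phi_i$ would then be a product of distributions on the blocks. Here it equals

$$\ker\Big(d\omega-\sum_j\zeta_j\,d\xi_j\Big),$$

which has codimension one. If $l\ge2$, it would locally contain all directions of some block. A coordinate field of that block would lie in the distribution and preserve it. This is impossible, because $\sum_jd\xi_j\wedge d\zeta_j$ is nondegenerate on the distribution. That construction therefore gives one group and $\binom pq$ inspections.

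**The proposed method applies.** The field $g$ is the sum of a diagonal linear field and the $n$ fields

$$\partial_{\xi_j},\qquad\partial_{\zeta_j}+\xi_j\partial_\omega,\qquad\partial_\omega.\tag{19}$$

These summands are eigenvectors of $[f,\cdot]$ with distinct eigenvalues, so each lies in the Lie algebra of the plant. The fields (19) span $\mathbb R^n$ everywhere, and hence $\mathcal O=\mathbb R^n$. We have $m=1$. All subsystem fields are affine, and Proposition 2.2 excludes ghost pairs.

Here no simulation is needed. Take as the columns of $B_i$ the images of $f$ and of (19) under $\Phi_i$, so that $N=n+1$ and (6) holds. The kernel of $B_0(x)$ corresponds to the unique field that vanishes at $x$ and equals $f$ minus a constant combination of (19). On each subsystem, this field is affine with an invertible triangular linear part. This gives (7).

For instance, take $k=6$ and use all $p=64$ subsets of $[6]$. Then $n=13$, and $q=15$ attacks are tolerated. The inspection count is $\binom{64}{15}>10^{14}$, whereas (12), with $b=q+1$, inverts one matrix of order $14\cdot16=224$.

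## V. Conclusion

We have considered analytic plants whose sensors observe subsystems and whose operating region lies in the orbit of a nondegenerate equilibrium. Under $2q$-redundancy of the linearization, one matrix inversion replaces the search over sensor subsets. Its order is governed by the geometric multiplicity at the equilibrium, and no nonlinear decomposition is needed. Without ghost pairs, the inversion identifies the attack directly. Under redundant observability, it yields the state after a number of minimizations that is independent of the sensors. It remains open how to choose the words for the best conditioning, and whether the dependence on $m$ can be moved out of the exponent of $q$.
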